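# Optimal Regret under Gradient Harmonization for One-Pass Classification of Imbalanced Data Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

When one class of a data stream is rare, the gradients of the other class can dominate learning. Online Harmonizing Gradient Descent (OHGD) seeks to equalize the gradient mass of the two classes. Its stated regret is $O(\sqrt{\rho T}/\epsilon)$, where $\rho$ is the imbalance ratio and $\epsilon$ is the smallest weight used, and it has no proved balance guarantee. We show that its regret can in fact be linear, and we determine what a harmonizing learner can achieve.

Let $N=T/(1+\rho)$ be the number of minority instances. Without knowing $T$ or $\rho$, our one-pass method has expected hinge regret $O(\sqrt N)=O(\sqrt{T/\rho})$ and always keeps the two gradient masses within $O(N^{1/4})$. Both orders are optimal. More generally, for unit-norm features in high dimension and comparators of norm at most $U$, the minimax regret under a gradient gap of at most $B$ is $\Theta(U\sqrt N+N/B^2)$. The leading term is exactly $U\sqrt{2N}$ when the first term dominates, and $\pi^2N/(2B^2)$ when the second dominates and $B\to\infty$. Deterministic learners must pay at least $N/(B+1)$.

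## 1 Introduction

Faults, intrusions and fraudulent payments are rare events in long streams. A classifier that monitors such a stream often has to predict, update and discard each instance before the next arrives. Online Gradient Descent (OGD) does this with $O(\sqrt T)$ regret [Zinkevich, 2003], but most of its updates may come from the majority class.

The usual remedies are resampling and class-dependent costs. Zhou *et al.* [2023] proposed instead to equalize the accumulated gradient norms of the classes. Their main theorem states that OHGD, on a domain of diameter $D$, has regret at most

$$\frac{(D+1)^{3/2}\sqrt\rho}{2}\Big(\frac{2\epsilon+1}{\epsilon}\sqrt T-1\Big).$$

An extended version states an $O(\rho\sqrt T)$ bound for a related rule [Zhou *et al.*, 2025]. Both bounds deteriorate with imbalance, and neither shows that the gradients become balanced.

This paper treats balance as a requirement on every stream and finds its price in regret. The contributions are as follows.

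- *Motivation.* OHGD has linear regret on a periodic stream with $\rho=2$. Moreover, no rule that only reweights the steps can combine sublinear regret with a bounded difference between the classes' total step lengths.
- *Method.* Gap-Controlled Gradient Descent (GCGD) adds a scalar offset to the score and occasionally rounds the score at random. It uses $O(d)$ memory and $O(d)$ time per round, and its only input is the domain.
- *Theoretical guarantee.* GCGD has expected regret at most $(7D+9)\sqrt{1+T/(1+\rho)}$ and gradient gap $O(N^{1/4})$. This removes $\epsilon$ and gains a factor of order $\rho$ over the bound stated for OHGD. It gains a factor of order $\sqrt\rho$ over the bound for OGD.
- *Optimality.* Matching lower bounds determine the whole trade-off between regret and balance, with sharp constants on both sides of the transition.

Section 2 reviews earlier work. Section 3 presents the method and its guarantees. Section 4 proves optimality and compares the method with reweighting, and Section 5 concludes.

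## 2 Related Work

We recall the results closest to ours and the ideas that we borrow.

### 2.1 Online Learning

For linear losses with gradients of norm at most one, the minimax regret on a high-dimensional ball of radius $U$ is $U\sqrt T$ [Abernethy *et al.*, 2008]. Adaptive step sizes replace $T$ by the sum of squared gradient norms [Duchi *et al.*, 2011]. For the hinge loss this sum can be of order $T$ even if one class is absent. Small-loss bounds [Srebro *et al.*, 2010] suggest a $\sqrt N$ rate when the comparators include a constant classifier, but they require a smooth loss. Our learning step uses the standard analysis of OGD with adaptive step sizes.

Controlling a signed sum of gradients through an additive offset is the idea behind adaptive conformal inference [Gibbs and Candès, 2021] and gradient equilibrium [Angelopoulos *et al.*, 2025]. We use it too. Its usual analysis trades a gap $B$ for additional regret of order $T/B$. Its batch counterpart is the constraint $\sum_i\alpha_iy_i=0$ that an intercept induces in a support vector machine [Cortes and Vapnik, 1995].

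Randomizing the output of a gradient learner is used by van der Hoeven [2020] to bound mistakes. Closest in spirit to our quadratic trade-off, Hu *et al.* [2026] recalibrate a predictor to expected calibration error $\varepsilon$ at average excess proper loss $\varepsilon^2$, in $\Theta(\varepsilon^{-3})$ rounds. We consider a different constraint, which must hold on every sample path, and the hinge loss, which has no curvature. Our log-cosine potential is classical in the study of Brownian motion confined to an interval [Knight, 1969].

### 2.2 Learning with Imbalanced Data

Cost-sensitive online classifiers give guarantees for prescribed class costs [Wang *et al.*, 2014]. Bernstein *et al.* [2010] constrain the false-positive rate asymptotically. Kotłowski *et al.* [2024] optimize confusion-matrix metrics on i.i.d. streams. These works do not control the per-class gradient masses. The two balance criteria studied here are due to Zhou *et al.* [2023].

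## 3 Methodology

We define the problem, describe the algorithm, and then prove its guarantees.

### 3.1 Problem Formulation

In round $t$ the learner sees $\mathbf x_t\in\mathbb R^d$, reports a score $s_t\in\mathbb R$, and receives $y_t\in\{-1,+1\}$. The minority label is $+1$. The pair $(\mathbf x_t,y_t)$ may depend on earlier scores, but not on the random choice made in round $t$. With $\ell_t(s)=\max(0,1-y_ts)$, the regret against a domain $\mathcal W$ is

$$R(T)=\sum_{t=1}^T\ell_t(s_t)-\min_{\mathbf u\in\mathcal W}\sum_{t=1}^T\ell_t(\mathbf u\cdot\mathbf x_t).\tag{1}$$

Write $a_t=\|\mathbf x_t\|$. A round is *active* if $y_ts_t<1$, and $\theta_t$ is the indicator of this event. A linear model with score $s_t$ has hinge gradient $-\theta_ty_t\mathbf x_t$, of norm $\theta_ta_t$.

**Definition 1.** *The gradient masses of the two classes are*

$$G^p_t=\sum_{i\le t:\,y_i=+1}\theta_ia_i,\qquad G^n_t=\sum_{i\le t:\,y_i=-1}\theta_ia_i.\tag{2}$$

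*The total mass is $G_t=G_t^p+G_t^n$, the gradient gap is $\Delta_t=G^p_t-G^n_t$, and the gradient imbalance is $GI_t=G^n_t/G^p_t$.*

The second criterion concerns the steps taken. Let $\Pi$ be the projection onto $\mathcal W$, and consider

$$\mathbf w_1=\mathbf 0,\qquad \mathbf w_{t+1}=\Pi(\mathbf w_t+\lambda_t\alpha_ty_t\mathbf x_t),\qquad\alpha_t\ge0.\tag{3}$$

The *response* in round $t$ is $\lambda_t\alpha_ta_t$. Let $S_t^p$ and $S_t^n$ be the accumulated responses of the two classes, and let $H_t=S^p_t-S^n_t$ be the *response gap*. The ratios $G^n_t/G^p_t$ and $S^n_t/S^p_t$ are Eq.3 and Eq.5 of Zhou *et al.* [2023]. We control both.

### 3.2 Gap-Controlled Gradient Descent

**Learning step.** For a parameter $\gamma>0$, the internal score is

$$m_t=\mathbf w_t\cdot\mathbf x_t+\gamma H_{t-1}a_t.\tag{4}$$

The model follows Eq.3, and a class that is too far ahead takes no step:

$$\alpha_t=\mathbb I\big[\,y_tm_t<1\ \text{ and }\ \gamma y_tH_{t-1}<D\,\big].\tag{5}$$

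With $P_t=\sum_{i\le t:\,y_i=+1}\alpha_ia_i$, the default parameters are

$$\gamma=1,\qquad\lambda_t=\frac{D}{2\sqrt{1+P_{t-1}}}.\tag{6}$$

**Reporting step.** Let $\sigma_t$ be the sign of $\Delta_{t-1}$, with sign $+1$ at zero. Given $L_t\in[0,1]$, report

$$s_t=\begin{cases}\sigma_t&\text{with probability }L_t,\\[2pt] \sigma_t\,\mathrm{clip}_{[-1+2^{-t},\,1]}\Big(\dfrac{\sigma_tm_t+L_t}{1-L_t}\Big)&\text{otherwise.}\end{cases}\tag{7}$$

The default rounding probability is

$$L_t=\min\{1,\tfrac32\ln(1+v_t)\},\quad v_t=\tan(k_t|\Delta_{t-1}|)\tan(k_ta_t),\quad k_t=(1+G_{t-1})^{-1/4}.\tag{8}$$

**Algorithm 1** Gap-Controlled Gradient Descent.

```
Input: domain W with diameter bound D
Initialize w = 0 and H = P = G = Δ = 0
for t = 1, 2, ... do
    Receive x_t and compute m_t by Eq.4
    Report s_t by Eq.7 and Eq.8
    Receive y_t and compute α_t, λ_t by Eq.5 and Eq.6
    Update w by Eq.3, and update H, P, G, Δ
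end for
```

**Remarks.** The learning step balances the responses. The reporting step balances the gradient masses at the reported scores and does not feed back into $\mathbf w_t$. Reporting $s_t=m_t$ instead gives *deterministic GCGD*.

### 3.3 Theoretical Justification

We work under the assumptions of Zhou *et al.* [2023].

**Assumption 1.** *All features satisfy $\|\mathbf x_t\|\le1$. Among the first $T$ instances, $N$ are positive, and $\rho=(T-N)/N\ge1$. Their order is arbitrary.*

**Assumption 2.** *The set $\mathcal W$ is closed and convex, contains $\mathbf 0$, and has diameter at most $D$, where $D>0$.*

If $Z_0=0$ and the increments of $Z_t$ lie in $[0,1]$, comparison with an integral gives

$$2\big(\sqrt{1+Z_T}-1\big)\le\sum_{t=1}^T\frac{Z_t-Z_{t-1}}{\sqrt{1+Z_{t-1}}}\le2\sqrt{Z_T}.\tag{9}$$

The upper bound uses $Z_t\le1+Z_{t-1}$.

The first lemma shows how balance reduces regret: the cost of all steps can be charged to the minority class.

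**Lemma 1.** *Let $\gamma>0$ and let $\lambda_t>0$ be non-increasing. Then $|H_t|\le D/\gamma+\lambda_1$ for all $t$. For $\mathbf u\in\mathcal W$ and $\Phi_t=\|\mathbf w_t-\mathbf u\|^2+\gamma H_{t-1}^2$,*

$$\sum_{t=1}^T\big[\ell_t(m_t)-\ell_t(\mathbf u\cdot\mathbf x_t)\big]\le\sum_{t=1}^T\frac{\Phi_t-\Phi_{t+1}}{2\lambda_t}+(1+\gamma)\Big(S^p_T+\frac{|H_T|}2\Big).\tag{10}$$

*Proof.* If $\alpha_t=1$, then $y_tH_{t-1}\le y_tH_t\le D/\gamma+\lambda_1$. Otherwise $H_t=H_{t-1}$. The first claim follows by induction.

Suppose $\alpha_t=0$. Then $\Phi_{t+1}=\Phi_t$. Either $\ell_t(m_t)=0$, or $\gamma y_tH_{t-1}\ge D$ and hence $y_t(m_t-\mathbf u\cdot\mathbf x_t)\ge-Da_t+Da_t=0$. In both cases the round contributes at most zero to the left side.

Suppose $\alpha_t=1$. The round contributes at most $y_t(\mathbf u\cdot\mathbf x_t-m_t)$. Projection does not increase the distance to $\mathbf u$, so

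$$\Phi_{t+1}\le\Phi_t-2\lambda_ty_t(\mathbf u\cdot\mathbf x_t-m_t)+(1+\gamma)\lambda_t^2a_t^2.$$

Divide by $2\lambda_t$ and sum. Eq.10 follows from $\sum_t\lambda_t\alpha_ta_t^2\le S_T^p+S_T^n\le2S^p_T+|H_T|$. □

Call the label $y_t=\sigma_t$ *outward* and the label $y_t=-\sigma_t$ *inward*. Under Eq.7 an inward round is always active, and an outward round can be active only if $L_t<1$. The second lemma bounds the cost of rounding.

**Lemma 2.** *Let $\Psi_t\ge0$ be potentials with $\Psi_0=0$, and let $c_t\ge0$. Suppose that*

$$\Psi_t-\Psi_{t-1}\le\begin{cases}0&\text{in an inactive round},\\ c_t-2L_t&\text{in an active inward round},\\ c_t+2L_t/(1-L_t)&\text{in an active outward round}.\end{cases}\tag{11}$$

*Then the scores in Eq.7 satisfy*

$$\mathbb E\sum_{t=1}^T\big[\ell_t(s_t)-\ell_t(m_t)\big]\le1+\mathbb E\sum_{t=1}^T\theta_tc_t.\tag{12}$$

*Proof.* Condition on the past and on $(\mathbf x_t,y_t)$. By symmetry take $\sigma_t=1$, and write $L=L_t$. Let $m$ be $m_t$ clipped to $[-1,1]$. Replacing $m_t$ by $m$ leaves Eq.7 unchanged and does not increase the loss. If $L<1$, put $z=(m+L)/(1-L)\ge-1$.

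For the inward label and $L<1$,

$$\mathbb E\,\ell_t(s_t)=1+\mathbb E s_t\le1+L+(1-L)(z+2^{-t})\le\ell_t(m)+2L+2^{-t}.$$

The final bound also holds for $L=1$, when the loss is $2$.

For the outward label, if $L=1$ or $z\ge1$, the round is inactive and has zero loss. Otherwise it is active with probability $1-L$, and

$$\mathbb E\,\ell_t(s_t)\le(1-L)(1-z)=\ell_t(m)-2L.$$

In every case Eq.11 yields $\mathbb E[\ell_t(s_t)-\ell_t(m_t)+\Psi_t-\Psi_{t-1}-\theta_tc_t]\le2^{-t}$. Sum over $t$ and use $\Psi_T\ge0$. □

**Theorem 1.** *Under Assumptions 1 and 2, deterministic GCGD with Eq.6 satisfies*

$$R(T)\le7D\sqrt{1+P_T}\le7D\sqrt{1+\frac T{1+\rho}}.\tag{13}$$

*At every time $|H_t|\le3D/2$, and whenever $P_t>0$,*

$$\Big|\frac{S^n_t}{S^p_t}-1\Big|\le\frac{3}{2(\sqrt{1+P_t}-1)}.$$

*Proof.* Lemma 1 gives $|H_t|\le3D/2$, so $0\le\Phi_t\le13D^2/4$. Since $1/\lambda_t$ is non-decreasing, summation by parts bounds the sum on the right of Eq.10 by

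$$\frac{13D^2}{8\lambda_T}\le\frac{13}4D\sqrt{1+P_T}.$$

By Eq.9, $D(\sqrt{1+P_t}-1)\le S^p_t\le D\sqrt{P_t}$. Therefore

$$R(T)\le\tfrac{13}4D\sqrt{1+P_T}+2D\sqrt{P_T}+\tfrac32D\le7D\sqrt{1+P_T}.$$

Finally, $P_T\le N=T/(1+\rho)$ and $|S^n_t/S^p_t-1|=|H_t|/S^p_t$. □

**Remarks.** On every infinite stream, either the response ratio tends to one or the regret stays bounded above.

Suppose that the features have unit norm and $\mathcal W$ is the centered ball of radius $U=D/2\ge1$. Then $y_tH_{t-1}\ge D$ implies $y_tm_t\ge1$, so $\alpha_t=\theta_t$. Summation by parts in $\Delta_t=\sum_{i\le t}(H_i-H_{i-1})/\lambda_i$ gives $|\Delta_t|\le3D/\lambda_t\le6\sqrt{1+N}$.

In this case $m_t$ is an ordinary affine model, and it also competes with affine comparators. An intercept $b$ adds $b\Delta_T$ to the right side of Eq.10, and some optimal intercept has $|b|\le U+1$. The regret remains $O(D\sqrt N)$.

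The reporting step reduces the gradient gap from order $\sqrt N$ to order $N^{1/4}$, for arbitrary feature norms.

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 1 satisfies*

$$\mathbb E\,R(T)\le(7D+9)\sqrt{1+\frac T{1+\rho}}.\tag{14}$$

*On every sample path and for all $t\le T$,*

$$|\Delta_t|<\frac\pi2(1+G_t)^{1/4}\le3(1+N)^{1/4}.\tag{15}$$

*In particular, $|GI_t-1|=O(G_t^{-3/4})$ as $G_t\to\infty$. The response bounds of Theorem 1 also hold.*

*Proof.* We first show by induction that $k_t|\Delta_t|<\pi/2$. Write $k=k_t$, $a=a_t$, $v=v_t$, $L=L_t$ and $j=|\Delta_{t-1}|$. Since $k_t$ is non-increasing, $kj<\pi/2$, so Eq.8 is well defined. We have

$$\cos(k(j\pm a))=\cos(kj)\cos(ka)(1\mp v).\tag{16}$$

An inactive round leaves the gap unchanged. An inward round gives $|\Delta_t|=|j-a|\le\max(j,a)$, and $ka\le1<\pi/2$. An active outward round has $L<1$, and hence $v<1$ because $\frac32\ln2>1$. Then Eq.16 gives $\cos(k(j+a))>0$. As $k(j+a)<\pi$, this forces $k(j+a)<\pi/2$. The induction is complete.

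It follows that $G_T\le2G^p_T+|\Delta_T|\le2N+\frac\pi2(1+G_T/4)$. Thus $G_T\le4(1+N)$, which proves Eq.15. The claim about $GI_t$ follows from $|GI_t-1|=|\Delta_t|/G_t^p$ and $2G^p_t\ge G_t-|\Delta_t|$.

For the regret, we check Eq.11 with

$$\Psi_t=-3\ln\cos(k_t\Delta_t),\qquad c_t=-3\ln\cos(k_ta_t).$$

We have $\Psi_{t-1}\ge-3\ln\cos(kj)$, which settles inactive rounds. By Eq.16, an inward round increases $\Psi$ by at most $c_t-3\ln(1+v)\le c_t-2L$.

An active outward round increases $\Psi$ by at most $c_t+3A$, where $A=-\ln(1-v)$. If $v=0$, then $A=L=0$. Otherwise $L=\frac32\ln(1+v)$, and the inequalities $\ln(1+v)\ge2v/(2+v)$ and $A\le v/(1-v)$ give

$$\frac{1-L}L\le\frac23\Big(\frac1v+\frac12\Big)-1=\frac23\cdot\frac{1-v}v\le\frac2{3A}.$$

Hence $3A\le2L/(1-L)$, as required.

On $[0,1]$ we have $-\ln\cos x\le0.62x^2$, so $c_t\le2k_t^2a_t$. By Eq.9,

$$\sum_{t=1}^T\theta_tc_t\le2\sum_{t=1}^T\frac{G_t-G_{t-1}}{\sqrt{1+G_{t-1}}}\le4\sqrt{G_T}\le8\sqrt{1+N}.$$

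Theorem 1 applies to the internal scores on each sample path. Adding Eq.12 proves Eq.14. □

**Remarks.** The algorithm uses neither $T$ nor $\rho$. On a fixed infinite stream the guarantees hold at all horizons, however the class ratio drifts.

## 4 Optimality Results

We now compare these guarantees with the best that any learner can achieve.

### 4.1 Settings

In Sections 4.1–4.3, $\mathcal W$ is the centered ball of radius $U$, with $1\le U\le\sqrt N$ and $d\ge2N$. Streams have length $T\ge2N$, unit-norm features and exactly $N$ positives. Learners may know all these parameters and use unlimited memory.

For an integer $B\ge1$, a learner is *$B$-harmonized* if, on every such stream, $\max_t|\Delta_t|\le B$ with probability one. Let $V(B)$ be the infimum over these learners of the worst-case expected regret. Define

$$\kappa_n=4\Big(1-\cos\frac\pi{2n+1}\Big),\qquad\text{so that}\quad\kappa_n\sim\frac{\pi^2}{2n^2}.$$

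One sequence supplies both the learner's rounding probabilities and the adversary's label probabilities.

**Lemma 3.** *For an integer $n\ge1$, put $\omega=\pi/(2n+1)$ and*

$$q_j=1-\frac{\sin((n-j)\omega)}{\sin((n-j+1)\omega)},\qquad0\le j\le n.$$

*Then $q_0=0$, $q_n=1$, $0\le q_j\le1/(n-j+1)$, and*

$$2q_{j+1}=\frac{2q_j}{1-q_j}+\kappa_n\qquad(0\le j<n).\tag{17}$$

*Proof.* The endpoint values follow from $\sin(n\omega)=\sin((n+1)\omega)$ and $\sin0=0$. The addition formula gives $(1-q_{j+1})+1/(1-q_j)=2\cos\omega$. This is Eq.17, which also gives $q_j\ge0$ by induction. The upper bound holds because $\sin(x)/x$ decreases on $(0,\pi)$. □

### 4.2 The Price of Harmonization

**Theorem 3.** *For every integer $B\ge1$,*

$$V(B)\le U\sqrt{2N}+\kappa_BN+4UN^{1/4}+3,\tag{18}$$

$$V(B)\ge\max\Big\{U\big(\sqrt{2N}-1\big),\ \ \kappa_{B+1}\big(N-\sqrt{N/2}\big)-2\ln(eB)\Big\}.\tag{19}$$

*The first lower bound holds even without the balance requirement. Consequently $V(B)=\Theta(U\sqrt N+N/B^2)$ with absolute constants, and as $N\to\infty$,*

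$$V(B)\sim\begin{cases}U\sqrt{2N}&\text{if }UB^2/\sqrt N\to\infty,\\[2pt] \dfrac{\pi^2N}{2B^2}&\text{if }UB^2/\sqrt N\to0\text{ and }B\to\infty.\end{cases}$$

*Proof.* **Upper bound.** Run the learning step with $D=2U$, $\gamma=N^{-1/4}$ and the constant rate $\lambda=U/\sqrt{(1+\gamma)(2N+1)}$. Then $\Phi_1\le U^2$ and $S^p_T\le\lambda N$. By Lemma 1, the regret of the internal scores is at most

$$\frac{U^2}{2\lambda}+(1+\gamma)\Big(\lambda N+\frac\lambda2+\frac U\gamma\Big)=U\sqrt{(1+\gamma)(2N+1)}+U(1+N^{1/4}).$$

Since $\sqrt{(1+\gamma)(2N+1)}\le\sqrt{2N}(1+\gamma/2)+1/2$, this is at most $U\sqrt{2N}+4UN^{1/4}$.

For reporting, take $n=B$ in Lemma 3 and use $L_t=q_{|\Delta_{t-1}|}$ in Eq.7. The gap is an integer and $q_B=1$, so $|\Delta_t|\le B$ always. Let $\Psi_t=\psi(|\Delta_t|)$, where $\psi(0)=0$ and

$$\psi(j+1)-\psi(j)=\frac{2q_j}{1-q_j}+\frac{\kappa_B}2=2q_{j+1}-\frac{\kappa_B}2\qquad(0\le j<B).$$

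The two expressions verify the outward and inward cases of Eq.11 with $c_t=\kappa_B/2$. An inward round at gap zero raises $\psi$ by $\kappa_B/2$, which is allowed because $q_0=0$.

There are at most $2N+B$ active rounds. By Lemma 2, reporting therefore adds at most $1+\kappa_BN+\kappa_BB/2\le\kappa_BN+3$. This proves Eq.18.

**Completing a stream.** Each lower-bound construction runs until the first time $\tau$ at which one label has occurred $N$ times. Thus

$$N\le\tau=2N-\Big|\sum_{t\le\tau}y_t\Big|\le2N-1.$$

The construction names a comparator $\mathbf u\in\mathcal W$ with $\|\mathbf u\|\ge1$. We then append the labels needed to reach the prescribed class counts, with features $\mathbf x_t=y_t\mathbf u/\|\mathbf u\|$. The comparator has zero loss on these rounds. It suffices to bound the regret against $\mathbf u$ up to time $\tau$.

**First lower bound.** We adapt the classical random-label argument. Let $\mathbf x_t=\mathbf e_t$, and let the labels be independent fair signs. Every score has expected loss at least one. The comparator $\mathbf u=U\tau^{-1/2}\sum_{t\le\tau}y_t\mathbf e_t$ has total loss $\tau-U\sqrt\tau$. The expected regret is thus at least $U\,\mathbb E\sqrt\tau$.

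Optional stopping gives $\mathbb E(\sum_{t\le\tau}y_t)^2=\mathbb E\tau\le2N$, so $\mathbb E\tau\ge2N-\sqrt{2N}$. Hence

$$\mathbb E\sqrt\tau\ge\frac{\mathbb E\tau}{\sqrt{2N}}\ge\sqrt{2N}-1.$$

**Second lower bound.** Take $n=B+1$ in Lemma 3 and write $\kappa=\kappa_{B+1}$. In round $t$ put $j=|\Delta_{t-1}|$, $q=q_{j+1}$ and $p_t=1/(2-q)\ge1/2$. Present $\mathbf x_t=-\sigma_t\mathbf e_1$. Draw the inward label with probability $p_t$ and the outward label with probability $p_t(1-q)$.

The comparator is $\mathbf u=\mathbf e_1$. It loses $0$ on inward labels and $2$ on outward labels. Given $z=\sigma_ts_t$, the learner's expected excess loss is

$$p_t\big[(1+z)_++(1-q)(1-z)_+-2(1-q)\big].$$

This is nonnegative for every $z$, and it is at least $2p_tq$ for $z\ge1$.

Define a potential by $\chi(0)=0$ and

$$\chi(i+1)-\chi(i)=\frac{2q_{i+1}}{1-q_{i+1}}=2q_{i+2}-\kappa\qquad(0\le i<B).$$

It is increasing, and Lemma 3 gives $\chi(B)\le2\sum_{i=1}^B1/i\le2\ln(eB)$.

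An active inward round at $j\ge1$ lowers $\chi(|\Delta|)$ by $2q-\kappa$. Other inward rounds do not lower it, and $2q-\kappa\ge0$ by Eq.17. The inward label therefore contributes at least $-p_t(2q-\kappa)$ to the expected change of the potential. There are two cases for the score.

- If $z\ge1$, the outward label leaves the potential unchanged, and the expected excess loss is at least $2p_tq$.
- If $z<1$, then $j<B$ almost surely. Otherwise, continuing with an outward label would produce gap $B+1$ on an admissible stream. The outward label is active and contributes $p_t(1-q)\cdot2q/(1-q)=2p_tq$ to the expected change of the potential.

In both cases, the expected excess loss plus the expected change of the potential is at least $\kappa p_t$. Summing up to the bounded stopping time $\tau$ gives

$$\mathbb E\,R(T)\ge\kappa\,\mathbb E\sum_{t\le\tau}p_t-2\ln(eB).$$

Let $M=\sum_{t\le\tau}\big(\mathbb I[y_t=1]-\Pr(y_t=1\mid\text{past})\big)$. Each label has conditional probability at most $p_t$, and one label occurs $N$ times. Hence $N\le\sum_{t\le\tau}p_t+|M|$. Since $\mathbb EM^2\le\mathbb E\tau/4\le N/2$, Eq.19 follows.

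**Consequences.** The first lower bound is $\Omega(U\sqrt N)$, which also covers the term $N/B^2$ when $B>\sqrt N$. For $B\le\sqrt N$ we have $\ln(eB)\le\sqrt N$, so the two lower bounds together give $\Omega(N/B^2)$. The asymptotic formulas follow from Eq.18, Eq.19 and $\kappa_n\sim\pi^2/(2n^2)$. □

**Remarks.** For fixed $U$, regret $O(\sqrt N)$ requires $B=\Omega(N^{1/4})$. Theorem 2 is therefore optimal in order for both quantities. Allowing $B\gg N^{1/4}$ makes harmonization free to first order, and the minimax regret is then asymptotic to $U\sqrt{2T/(1+\rho)}$.

The second construction needs only one dimension, but it reacts to past scores. The order $N/B^2$ is also forced by streams that do not. Take $\mathbf x_t=\mathbf e_1$, $\mathbf u=-\mathbf e_1$, and i.i.d. labels of mean $-1/(8B)$ until time $\tau$. The expected excess loss is nonnegative, and it is at least $1/(4B)$ when $s_t\ge1$. The quantity $(\Delta_t+B)^2\in[0,4B^2]$ has conditional drift at least $1/4$ when $s_t<1$, and at least $-4B$ otherwise. So the expected number of rounds with $s_t\ge1$ is at least $(N/4-4B^2)/(5B)$, and $\mathbb E\,R(T)\ge N/(80B^2)-1/5$.

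### 4.3 Necessity of Randomization

**Theorem 4.** *Every deterministic $B$-harmonized learner has $R(T)\ge N/(B+1)$ on some stream.*

*Proof.* Let $\mathbf x_t=\mathbf e_1$ and $b_t=\Delta_{t-1}/(B+1)\in(-1,1)$. Choose $y_t=1$ if $s_t<b_t$, and $y_t=-1$ otherwise. Since the learner is deterministic, this stream can be fixed in advance.

We have $y_ts_t\le y_tb_t<1$, so every round up to $\tau$ is active and $\Delta_t=\sum_{i\le t}y_i$. Put $J=|\Delta_\tau|\le B$, so that $\tau=2N-J$. Since $2\sum_{t\le\tau}y_t\Delta_{t-1}=J^2-\tau$, the learner loses at least $\tau+(\tau-J^2)/(2B+2)$. The better of $\pm\mathbf e_1$ loses $\tau-J$. Completing the stream as before,

$$R(T)\ge J+\frac{2N-J(J+1)}{2(B+1)}\ge\frac N{B+1}.\qquad\square$$

**Remarks.** For fixed $U$, a deterministic learner with regret $O(\sqrt N)$ needs a gap of order $\sqrt N$. Deterministic GCGD attains this by the remarks after Theorem 1.

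### 4.4 Comparison with Reweighting

OHGD reports $s_t=\mathbf w_t\cdot\mathbf x_t$ and uses the weight $\alpha_t=\zeta_t\ell_t(s_t)$, where

$$\zeta_t=\frac{2\rho_tS^n_{t-1}}{S^p_{t-1}+S^n_{t-1}}\ \text{ if }y_t=1,\qquad\zeta_t=\frac{2S^p_{t-1}}{S^p_{t-1}+S^n_{t-1}}\ \text{ if }y_t=-1.$$

Here $\rho_t$ is the running class ratio. Following the initialization suggested by Zhou *et al.* [2023], we start the responses and class counts at one. Their two learning rates are $\sqrt{(D+1)/(\rho M^t_n+M^t_p)}$ and $1/\sqrt t$, where $M^t_n$ and $M^t_p$ count the rounds of each class with positive loss. We read a zero denominator as one.

**Proposition 1.** *Let $\mathcal W=[-10,10]$ and $x_t=1/10$, and repeat the labels $(+1,-1,-1)$. With either learning rate, OHGD stays in $\mathcal W$ without projection and has $\inf_t\alpha_t>0$, yet $R(T)=(1/3+o(1))T$.*

*Proof.* We have $0<\zeta_t\le4$ and $\lambda_t\le\sqrt{21}$. While $|s_t|<1$,

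$$s_{t+1}=s_t+\frac{\lambda_t\zeta_t}{100}(y_t-s_t).$$

The coefficient lies in $(0,1)$, so $|s_t|<1$ for all $t$. Thus every round is active, $\alpha_t>0$, and $\lambda_t\sim C/\sqrt t$ for some $C>0$. Also, $S^p_t-S^n_t=w_{t+1}$ is bounded.

Suppose that $S^p_t+S^n_t$ were bounded. Then $\zeta_t$ would be bounded away from zero, and $s_t$ would converge. The losses in each late period would sum to at least one, so $\sum_t\lambda_t=\infty$ would make the total response diverge. This is a contradiction.

Hence $S^p_t/S^n_t\to1$, and $\zeta_t$ tends to $2$ on positives and to $1$ on negatives. Over one period,

$$s_{t+3}=s_t+\frac{\lambda_t}{100}\big[2(1-s_t)-2(1+s_t)+o(1)\big]=\Big(1-\frac{\lambda_t}{25}\Big)s_t+o(\lambda_t).$$

Since $\sum_t\lambda_t=\infty$, we get $s_t\to0$. So $\alpha_t-\zeta_t\to0$ and $\inf_t\alpha_t>0$. The loss per period tends to $3$, whereas the best comparator, $u=-10$, loses $2$. □

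**Remarks.** This contradicts Theorems 1 and 2 of Zhou *et al.* [2023]. Omitting the factor $2$ in $\zeta_t$, as their Eq.8 does, changes nothing. The step from their Eq.15 to their Eq.16 telescopes a sum whose step sizes $\alpha_t\lambda_t$ are not monotone, and the proof in Zhou *et al.* [2025] takes the same step. Reddi *et al.* [2018] exposed a similar difficulty for Adam, also with a period-three example.

The next result explains why GCGD modifies the score and not only the weights.

**Proposition 2.** *Let $\mathcal W\subset\mathbb R^2$ be the centered ball of radius $U\ge1$. Suppose a learner follows Eq.3 with arbitrary weights, reports $\mathbf w_t\cdot\mathbf x_t$, and guarantees $|H_t|\le h$ for some $h\ge U^2$. For every label sequence with ratio $\rho$, there are unit-norm features on which*

$$\mathbb E\,R(T)\ge\Big(\frac{\rho-1}{\rho+1}\Big)^2\frac{U^2T}{8h}.$$

*Proof.* Put $\nu=(\rho-1)/(\rho+1)$ and $\mu=U\nu/(4h)$. Let $\mathbf x_t=(\mu,\xi_t\sqrt{1-\mu^2})$, with independent fair signs $\xi_t$.

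Each projection multiplies the iterate by a number in $(0,1]$. The first coordinate of $\mathbf w_{t+1}$ is therefore $\mu\sum_{i\le t}\beta_i(H_i-H_{i-1})$ for some $0<\beta_1\le\dots\le\beta_t\le1$. Summation by parts bounds its magnitude by $2\mu h$.

Since $\xi_t$ is independent of $\mathbf w_t$, the expected loss per round is at least $1-2\mu^2h$. The comparator $(-U,0)$ loses $T(1-U\mu\nu)$ in total. The difference is $U^2\nu^2T/(8h)$, and some choice of signs attains at least this average. □

Table 1 summarizes the comparison.

| Method | Worst-case regret | Gradient gap |
|---|---|---|
| OGD | $O(\sqrt T)$ | no guarantee |
| OHGD | stated as $O(\sqrt{\rho T}/\epsilon)$, in fact $\Omega(T)$ | no guarantee |
| Deterministic GCGD | $O(\sqrt{T/\rho})$, optimal | $O((T/\rho)^{1/2})$, optimal for deterministic learners |
| GCGD | $O(\sqrt{T/\rho})$ in expectation, optimal | $O((T/\rho)^{1/4})$, optimal |

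Table 1: Guarantees for unit-norm features and a fixed radius $U\ge1$. Optimality of the gap is among learners with regret $O(\sqrt{T/\rho})$.

## 5 Conclusion

Gradient harmonization is compatible with regret that decreases as the stream becomes more imbalanced. GCGD attains regret $O(\sqrt{T/\rho})$ and gradient gap $O((T/\rho)^{1/4})$ in one pass, and neither order can be improved while the other is kept. The full trade-off is $\Theta(U\sqrt N+N/B^2)$, with leading constants $\sqrt2$ and $\pi^2/2$ in its two regimes.

These results concern hinge regret and gradient balance, and we make no empirical claim about metrics such as AUC or G-mean. The exact constant in the window $UB^2\asymp\sqrt N$ remains open, as does the trade-off for more than two classes.
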